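# How Much Does a Wider Bias Window Buy?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finding the theory that makes the fewest errors in a bias window is intractable. We ask what happens when the learner still competes with that window, but may write its answer in a window $t$ times as wide. On $m$ examples, a polynomial-time algorithm then comes within a factor $m^{1/t}$ of the narrow optimum, whatever the size of the vocabulary. Under the randomized exponential time hypothesis, the exponent $1/t$ is optimal for every pair of nested windows, and remains so when $t$ grows up to a small power of $m$. Only whole multiples of the narrow window count. Doubling the window already makes it fixed-parameter tractable to match the narrow optimum, and logarithmic widening is necessary and sufficient for a constant factor. Greedy covering obtains none of these guarantees.

## 1 INTRODUCTION

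In Koriche's model of relational learning [14], a *bias window* $[x,k]$ admits the theories whose rules have at most $x$ variables and $k$ literals. The learner moves through a lattice of windows and seeks, in each of them, a theory of minimum empirical error. A window therefore plays two roles: it fixes the error to be matched, and it fixes the language of the answer. Since minimization is hard, the model relies on a greedy procedure, whose guarantee carries an additive penalty for overlapping rules.

Earlier work offers two ways to obtain multiplicative guarantees. The first keeps the language fixed. Selecting rules so as to minimize error is the positive-negative partial set cover problem [13, 16], a relative of red-blue set cover [4]. With $r$ candidate rules it can be approximated within $\tilde O(r^{1/3})$ [5], and factors of the form $2^{\log^{1-\varepsilon}m}$ are NP-hard [13, 16]. A small optimum helps little. Already for set cover, no ratio depending only on the optimum is achievable in fixed-parameter time unless FPT = W[1] [10]. For red-blue set cover, a recent fixed-parameter algorithm has a ratio exponential in the optimum and logarithmic in the input size [8].

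The second way changes the language, an idea that goes back to Pitt and Valiant [18]. Unrestricted classifiers can compete with disjunctions of $r$ features within a factor $O(r^{1/3+\varepsilon})$ in polynomial time [2], and within smaller factors in superpolynomial time [6]. These results also bound the generalization error. However, their polynomial-time ratios grow with $r$, and their outputs are not theories in a prescribed window.

The lattice of windows suggests a question between these two, which does not seem to have been asked. A windowing learner is going to enlarge its window anyway. *How close can it efficiently get to the optimum of $[x,k]$ if it answers in a wider window $[X,K]$?* We show that the answer is governed by one integer, the number $t$ of narrow rules that fit into a wide one. Writing $\mathrm{opt}$ for the least number of errors in $[x,k]$, we prove three results.

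- A deterministic polynomial-time algorithm makes at most $m^{1/t}\,\mathrm{opt}$ errors. For $t\ge2$ it also makes at most $\mathrm{opt}^{t/(t-1)}$ errors.
- Under the randomized exponential time hypothesis, neither exponent can be lowered. The best ratio is thus a staircase over the lattice: it is essentially $m$ with $2k-1$ literals, and $\sqrt m$ in the doubled window.
- In the doubled window, a theory with at most $\mathrm{opt}$ errors can be found in time $(\mathrm{opt}+1)^{\mathrm{opt}}$ times a polynomial.

Section 2 defines widening. Section 3 presents the algorithms and section 4 the matching lower bound. Section 5 compares the algorithms with greedy covering, and section 6 discusses what remains open.

## 2 WIDENED WINDOWS

We first recall the logical setting of [14], and then define the quantity that measures how much wider one window is than another.

### 2.1 Basic Terminology

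A *vocabulary* has finitely many predicates, of bounded arity, and a finite nonempty set of constants. It is part of the input. An *interpretation* is a set of ground atoms. A *rule* is a conjunction of literals whose variables are existentially quantified. It *covers* an interpretation if some substitution of constants for its variables makes all its literals true there. A *theory* is a disjunction of rules.

For positive integers $x$ and $k$, an *$xk$-rule* has at most $x$ variables and $k$ literals, and $\mathcal H_{xk}$ is the set of theories built from $xk$-rules. We treat two languages. In the *full* language, which is that of [14], rules may mention constants. In the *constant-free* language they may not.

A *sample* $E$ is a set of $m$ interpretations, each marked positive or negative. Let $N$ be the set of negatives, let $n=|N|$, and let $N(R)$ be the set of negatives covered by a rule $R$. A theory $H$ covers $\mathrm{fp}(H)$ negatives and misses $\mathrm{fn}(H)$ positives. We put

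$$\mathrm{err}(H)=\mathrm{fp}(H)+\mathrm{fn}(H),\qquad \mathrm{opt}=\min_{H\in\mathcal H_{xk}}\mathrm{err}(H).$$

The minimizers form the *robust version space* of $[x,k]$. The narrow window $[x,k]$ is fixed throughout. Its rules, up to renaming, and the examples they cover can therefore be listed in polynomial time.

### 2.2 Widening

**Definition 1.** *Let $X\ge x$ and $K\ge k$. The* widening factor *of $[X,K]$ over $[x,k]$ is*

$$t=\begin{cases}\lfloor K/k\rfloor&\text{in the full language,}\\ \min(\lfloor X/x\rfloor,\lfloor K/k\rfloor)&\text{in the constant-free language.}\end{cases}$$

Our algorithms use only the following property of the wide window.

**Proposition 2.** *Let $R_1,\dots,R_t$ be $xk$-rules covering an example $p$. One can compute an $XK$-rule, called their* meet at $p$*, which covers $p$ and covers only examples covered by every $R_i$.*

*Proof.* In the constant-free language, rename the variables of the rules apart and conjoin them. In the full language, replace each $R_i$ by a ground instance true in $p$ and conjoin these instances. □

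## 3 LEARNING IN A WIDER WINDOW

The algorithm, given in figure 1, first decides which negatives to give up. It then tries to separate each positive from all the remaining negatives by a meet of $t$ rules.

The first decision is guided by a linear program in the style of those used for red-blue set cover [4]. Let $f$ be a guess for the number of false positives. For a positive $p$, let $\mathcal R_p$ be the set of $xk$-rules that cover $p$ and at most $f$ negatives. The program $\mathrm{LP}(f)$ has nonnegative variables $y_{pR}$, for $R\in\mathcal R_p$, and $z_e$, for $e\in N$. Writing $w_p=\sum_{R\in\mathcal R_p}y_{pR}$, it minimizes $\sum_p(1-w_p)$ subject to

$$w_p\le1,\qquad \sum_{R\in\mathcal R_p:\ e\in N(R)}y_{pR}\le z_e,\qquad \sum_{e\in N}z_e\le f,$$

for all positives $p$ and negatives $e$.

> **Input:** A sample $E$, a window $[x,k]$ and a widening factor $t$.
>
> 1. for each $f=0,\dots,n$, solve $\mathrm{LP}(f)$, sort $N$ by decreasing $z_e$, and do step 2;
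> 2. for each prefix $F$ of this order, including the empty one, build a candidate theory by doing steps 3 and 4 for every positive $p$ with $\mathcal R_p\neq\varnothing$;
> 3. set $S=N\setminus F$, and repeat $t$ times: choose $R\in\mathcal R_p$ minimizing $|S\cap N(R)|$ and set $S=S\cap N(R)$;
> 4. if $S=\varnothing$, add to the candidate the meet at $p$ of the chosen rules;
> 5. return the candidate with the fewest errors.

**Figure 1:** WIDEN$(E,x,k,t)$

The algorithm never enumerates the rules of the wide window, so its running time is polynomial in the input size and in $t$. The analysis uses a random threshold, as is customary for prize-collecting problems.

**Theorem 3.** *Let $G\in\mathcal H_{XK}$ be the theory returned by* WIDEN*. For every $H\in\mathcal H_{xk}$, the inequality*

$$\mathrm{err}(G)\le \mathrm{fn}(H)+\lambda\,\mathrm{fp}(H)$$

*holds with $\lambda=n^{1/t}$. If $t\ge2$, it also holds with $\lambda=\mathrm{fp}(H)^{1/(t-1)}$. In particular $\mathrm{err}(G)\le m^{1/t}\,\mathrm{opt}$, and $\mathrm{err}(G)\le\mathrm{opt}^{t/(t-1)}$ for $t\geq 2$.*

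*Proof.* Consider the iteration $f=\mathrm{fp}(H)$. For each positive $p$ covered by $H$, set $y_{pR}=1$ for one rule $R$ of $H$ that covers it. Set $z_e=1$ on the negatives covered by $H$, and set all other variables to zero. This solution is feasible, so the computed one satisfies $\sum_p(1-w_p)\le\mathrm{fn}(H)$.

If $f=0$, the rules in $\mathcal R_p$ cover no negative, and the empty prefix proves the claim. Let $f\ge1$, and let $\lambda$ be either of the two values. For $s\in(0,1)$, the set $F_s=\{e:\lambda z_e>s\}$ is a prefix. Its candidate $G_s$ covers no negative outside $F_s$.

We claim that $G_s$ covers every positive $p$ with $w_p>s$. Put $\kappa=s/w_p<1$, and draw $R\in\mathcal R_p$ with probability $y_{pR}/w_p$. Each $e\notin F_s$ is covered by $R$ with probability at most $z_e/w_p\le\kappa/\lambda$. Hence every choice in step 3 multiplies $|S|$ by at most $\kappa/\lambda$. Moreover, $|S|\le f$ after the first choice. At the end, therefore,

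$$|S|\le\min\{\,n(\kappa/\lambda)^t,\ f(\kappa/\lambda)^{t-1}\}<1,$$

which proves the claim.

Now draw $s$ uniformly from $(0,1)$. A positive $p$ is missed by $G_s$ with probability at most $1-w_p$, and a negative $e$ is covered with probability at most $\lambda z_e$. The expected error of $G_s$ is thus at most $\mathrm{fn}(H)+\lambda f$, and some candidate does at least as well. □

For $t=2$ this gives at most $\mathrm{opt}^2$ errors, however large the sample and the vocabulary are. With more time, the doubled window removes the loss altogether.

**Theorem 4.** *If $t\ge2$, a theory $G\in\mathcal H_{XK}$ with $\mathrm{err}(G)\le\mathrm{opt}$ can be found in time $(\mathrm{opt}+1)^{\mathrm{opt}}$ times a polynomial in the input size.*

*Proof.* For $f=0,1,\dots$ we explore a search tree of depth $f$. Its nodes are sets $A$ of examples, and its root is $\varnothing$. Call a positive *settled* if it belongs to $A$, or if it is covered by $xk$-rules $R,R'$ with $N(R)\cap N(R')\subseteq A$.

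If all positives are settled, the corresponding meets form a theory with at most $|A|\le f$ errors, and we stop. Otherwise, pick an unsettled positive $p$ and create the child $A\cup\{p\}$. If $\mathcal R_p\ne\varnothing$, also pick any one rule $R\in\mathcal R_p$ and create a child $A\cup\{e\}$ for each $e\in N(R)\setminus A$. There are at most $f+1$ children.

It remains to show that the search succeeds for $f=\mathrm{opt}$. Let $A^*$ be the set of examples misclassified by an optimal theory $H$. Consider a node $A\subseteq A^*$ and an unsettled positive $p$. If $p\notin A^*$, some rule $R'$ of $H$ covers $p$, and $R'\in\mathcal R_p$. Since $p$ is unsettled, $N(R)\cap N(R')$ has an element outside $A$, and this element lies in $A^*$. So in either case, one of the children is a larger subset of $A^*$. As $|A^*|=f$, a successful node is reached by depth $f$. □

## 4 THE LIMITS OF WIDENING

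We now show that theorem 3 has the right exponent. The *randomized exponential time hypothesis* (rETH) states that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $v$ variables in time $O(2^{cv})$. In the constant-free language, we allow predicates of arity $x$.

**Theorem 5.** *Assume rETH, and fix $[x,k]$ and $\varepsilon\in(0,1)$. There is $\gamma>0$ for which the following holds in both languages. Let $[X,K]$ be fixed, or computable in polynomial time from $m$, with widening factor $1\le t\le m^\gamma$ for large $m$. Then no randomized polynomial-time algorithm returns, with probability at least $2/3$ on every sample, a theory $G\in\mathcal H_{XK}$ with*

$$\mathrm{err}(G)\le m^{(1-\varepsilon)/t}\,\mathrm{opt}.$$

We start from a standard consequence of sparsification [9], quasi-linear PCPs [7] and occurrence reduction [17]. There are constants $\delta>0$ and $\Delta$ as follows. Let $\varphi$ be a 3-CNF formula with $\nu$ clauses, in which each variable occurs at most $\Delta$ times. Call $\varphi$ *far* if every assignment falsifies at least $\delta\nu$ clauses. Under rETH, no bounded-error algorithm distinguishes satisfiable formulas from far ones in time $2^{O(\nu^{0.95})}$.

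Set $C=\lceil5/\varepsilon\rceil$, $\gamma=1/(20(C+3))$, and

$$b=\nu^2,\qquad M=\nu^C,\qquad n=bM,\qquad m=3n.$$

For this $m$ we have $t\le\nu^{1/20}$. Set also

$$\ell=(t+1)k-1,\qquad \theta=\frac1{4t},\qquad L=\frac M{\nu^2},\qquad \tau=(1-2\theta)n,$$

and choose a rational $q<1$ with $\nu^3/M\le q^t\le2\nu^3/M$. Throughout, $\nu$ is large, and "w.h.p." means with probability $1-o(1)$.

The idea is to build a sample in which the false positives of a theory encode partial assignments of $\varphi$. A good theory with $\ell$ literals per rule yields a list of partial assignments. This list is far too long to be decoded by picking entries at random, so we begin with a lemma that handles lists of any polynomial length.

### 4.1 Blocks and Containers

Draw $b$ independent *blocks* of clauses, in the manner of birthday repetition [1]. A block contains each clause independently with probability $\nu^{-1/3}$. Let $Y_v$ be the set of variables of block $v$. A *label* of $v$ is an assignment of $Y_v$ that satisfies the block, tagged with $v$. Two labels *conflict* if they disagree on some variable.

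The following properties hold w.h.p.

1. $|Y_v|\le6\nu^{2/3}$ for every block $v$.
2. $|Y_u\cap Y_v|\le36\Delta\nu^{1/3}$ for all blocks $u\ne v$.
3. If $\varphi$ is far, every assignment falsifies at least $\delta\nu^{2/3}/2$ clauses in each block, with fewer than $\nu$ exceptional blocks.

Property 1 is a Chernoff bound. Given property 1 for $u$, at most $6\Delta\nu^{2/3}$ clauses meet $Y_u$. Block $v$ contains more than $12\Delta\nu^{1/3}$ of them with probability $\exp(-\Omega(\nu^{1/3}))$, which gives property 2. For a fixed assignment, a block is exceptional with probability at most $\exp(-\delta\nu^{2/3}/8)$. Hence property 3 fails with probability at most $2^{3\nu}b^\nu\exp(-\delta\nu^{5/3}/8)=o(1)$.

Fix blocks with these properties. The total number of labels is then $2^{O(\nu^{2/3})}$. The next lemma uses the container method of Kleitman and Winston [12], which has also been applied to testing satisfiability [3].

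**Lemma 6.** *Let $\varphi$ be far, and let $W$ be a set of at most $n$ labels. There is a family of $\exp(O(\log^2\nu))$ sets of blocks, called the* containers *of $W$, each of size $O(\nu\log\nu)$, with the following property. For every partial assignment $\sigma$, some container includes the blocks of all the labels in $W$ that $\sigma$ extends.*

*Proof.* Let $\eta=\delta^2/(2000\Delta^3)$. Consider a set $W'$ of $h>0$ labels in which no block has more than $h/(2\nu)$ labels. We first show that some label of $W'$ conflicts with at least $\eta h$ others.

Let $g$ give each variable its majority value among the labels of $W'$ that assign it, breaking ties arbitrarily. Let $h_\xi$ be the number of labels that disagree with $g$ on the variable $\xi$. At least $h/2$ labels belong to blocks that are not exceptional for $g$. Each of these satisfies its block, so it disagrees with $g$ on at least $\delta\nu^{2/3}/(2\Delta)$ variables. There are at most $3\nu$ variables, so by the Cauchy–Schwarz inequality

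$$\sum_\xi h_\xi^2\ \ge\ \frac1{3\nu}\left(\frac{\delta h\nu^{2/3}}{4\Delta}\right)^2=\frac{\delta^2h^2\nu^{1/3}}{48\Delta^2}.$$

This is a lower bound on the number of triples $(a,a',\xi)$ with $a,a'\in W'$, $a(\xi)=0$ and $a'(\xi)=1$. By property 1, pairs from the same block account for at most $3h^2\nu^{-1/3}$ triples. By property 2, every other pair accounts for at most $36\Delta\nu^{1/3}$. So at least $\eta h^2$ ordered pairs conflict, as required.

Now fix an order on blocks and on labels. Given $\sigma$, start from $W'=W$ and $U=\varnothing$, and repeat the following until $W'$ is empty.

- If some block has more than $|W'|/(2\nu)$ labels in $W'$, add the first such block to $U$ and delete its labels.
- Otherwise, take the first label $a\in W'$ that conflicts with at least $\eta|W'|$ labels of $W'$, and delete it. If $\sigma$ extends $a$, then *record* $a$, add its block to $U$, and also delete the labels that conflict with $a$.

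Two labels extended by $\sigma$ never conflict, so the block of every such label ends up in $U$. The first case occurs at most $2\nu\ln n+1$ times, and at most $\eta^{-1}\ln n+1$ labels are recorded. Hence $|U|=O(\nu\log\nu)$. Finally, the set of recorded labels determines the whole run. So there are at most $(n+1)^{\eta^{-1}\ln n+1}$ possible sets $U$. □

### 4.2 The Sample

The vocabulary has one constant and only unary predicates. We therefore identify each predicate with its unique ground atom. The sample has $2n$ positives and $n$ negatives.

Each positive $p$ receives a random *scope* $T_p$, which contains each block independently with probability $\nu^{-9/5}$. A *view* of $p$ is an assignment $\sigma$ of $\bigcup_{v\in T_p}Y_v$ that satisfies all blocks in $T_p$. It induces a label $\sigma_v$ of each $v\in T_p$. There is an atom $Q_{p\sigma j}$ for every positive $p$, every view $\sigma$ of $p$, and every $j\in\{1,\dots,k\}$. The positive $p$ consists of all the atoms $Q_{p\sigma j}$ with first index $p$.

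Each block $v$ receives a set $N_v$ of $M$ negatives. For every label $a$ of $v$ and every $e\in N_v$, draw an independent *colour* $\chi(a,e)$. It equals $0$ with probability $q$, and each of $1,\dots,k$ with probability $(1-q)/k$. The negative $e\in N_v$ consists of a private atom $Z_e$ and of all the atoms

$$Q_{p\sigma j}\quad\text{such that}\quad v\in T_p\ \text{ and }\ \chi(\sigma_v,e)\ne j.$$

If some positive has no view, then $\varphi$ is unsatisfiable and the reduction stops. Otherwise all examples are distinct. W.h.p. every scope has at most $2\nu^{1/5}$ blocks. The reduction aborts if this bound or property 1 fails, so it runs in time $2^{O(\nu^{13/15})}$.

We need one property of the scopes and one of the colours.

**Lemma 7.** *Let $\varphi$ be far. W.h.p., for every set $V$ of at least $\theta b$ blocks and every set $W$ of at most $bL\ell$ labels, more than $n$ positives $p$ have the following property. Given at most $\ell$ views of $p$ and at most $\ell$ other positives, some block $v\in T_p\cap V$ lies outside the scopes of those other positives and has $\sigma_v\notin W$ for each of those views $\sigma$.*

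*Proof.* Two given scopes share more than $\ln\nu$ blocks with probability at most $(b\nu^{-18/5})^{\ln\nu}$. So w.h.p. no two scopes do.

Fix $V$ and $W$, and note that $bL\ell=\ell n/\nu^2\le n$. A union $U$ of at most $\ell$ containers of $W$ has $O(\ell\nu\log\nu)\le\theta b/2$ blocks. The expected size of $T_p\cap(V\setminus U)$ is therefore at least $\theta\nu^{1/5}/2\ge\nu^{3/20}/8$. Call $p$ *thin* if this size is at most $\nu^{3/20}/16$ for some such $U$. By the Chernoff bound and lemma 6, $p$ is thin with probability at most

$$\exp\left(O(\ell\log^2\nu)-\nu^{3/20}/64\right)\le\exp(-\nu^{1/10}).$$

The scopes are independent, so at least $n$ positives are thin with probability at most $4^n\exp(-n\nu^{1/10})$. The number of pairs $(V,W)$ is at most $2^b\exp(\nu bL\ell)\le\exp(n)$. Thus w.h.p., for every pair, fewer than $n$ positives are thin.

Let $p$ be a positive that is not thin, and let $U$ be the union of the containers that lemma 6 provides for the given views. Then $T_p\cap(V\setminus U)$ has more than $\nu^{3/20}/16>\ell\ln\nu$ blocks. One of them avoids the given scopes. □

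A *test* of block $v$ is a set of at most $\ell$ pairs $(a,j)$, where $a$ is a label of $v$ and $1\le j\le k$. A negative $e\in N_v$ *passes* the test if $\chi(a,e)\ne j$ for all its pairs. Two tests are *disjoint* if they have no label in common.

**Lemma 8.** *W.h.p., for every block $v$ and any $L$ pairwise disjoint tests of $v$, fewer than $\theta M/2$ negatives of $N_v$ fail all $L$ tests.*

*Proof.* Suppose that a test has $j_a\le k$ pairs with label $a$. A negative passes it with probability

$$\prod_a\left(1-\frac{j_a(1-q)}k\right).$$

If $0<j_a\le j_{a'}<k$ for distinct labels, moving one unit from $j_a$ to $j_{a'}$ does not increase this product. Since $\sum_a j_a<(t+1)k$, repeated moves leave at most $t$ numbers equal to $k$, and at most one strictly between $0$ and $k$. The product is therefore at least $q^t/k$.

Disjoint tests involve independent colours. So a negative fails $L$ given disjoint tests with probability at most $\exp(-Lq^t/k)\le\exp(-\nu/k)$, independently of the other negatives. The probability that at least $\theta M/2$ negatives do so is at most

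$$2^M\exp(-\nu\theta M/(2k))\le\exp(-M).$$

There are at most $b\exp(\nu\ell L)=\exp(o(M))$ choices of the block and the tests. □

### 4.3 The Gap

**Lemma 9.** *If $\varphi$ is satisfiable, then w.h.p. some theory whose rules are conjunctions of $k$ atoms makes at most $m^{-(1-\varepsilon)/t}\,\tau$ errors. If $\varphi$ is far, then w.h.p. every theory whose rules have at most $\ell$ literals makes more than $\tau$ errors.*

*Proof.* Let $g$ satisfy $\varphi$. For each positive $p$, take the rule $Q_{p\sigma1}\wedge\dots\wedge Q_{p\sigma k}$, where $\sigma$ is the view induced by $g$. This theory covers all positives. It covers $e\in N_v$ only if $\chi(g_v,e)=0$, where $g_v$ is the label induced by $g$. Since $\theta^2qn\to\infty$, Chebyshev's inequality shows that w.h.p. at most $(1+\theta)qn$ negatives satisfy this condition. The first claim follows from

$$\left(\frac{\tau}{(1+\theta)qn}\right)^t\ge\frac1{3q^t}\ge\frac{\nu^{C-3}}6\ge m^{1-\varepsilon},$$

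where the last step uses $\varepsilon(C+2)>5$.

Now let $\varphi$ be far, and assume the conclusions of lemmas 7 and 8. Suppose that a theory $G$ with at most $\ell$ literals per rule makes at most $\tau$ errors. As there is only one constant, we may take its rules to be ground.

Let $V$ be the set of blocks $v$ such that $G$ covers at most $(1-\theta)M$ negatives of $N_v$. At most $(1-2\theta)b/(1-\theta)\le(1-\theta)b$ blocks lie outside $V$. So $|V|\ge\theta b$.

Call a test of $v\in V$ *cheap* if $G$ covers all but at most $\ell$ of the negatives that pass it. The empty test is not cheap, because $\ell<\theta M$. Nor can $v$ have $L$ pairwise disjoint cheap tests. Otherwise, by lemma 8, the number of negatives of $N_v$ covered by $G$ would exceed

$$M-\theta M/2-L\ell\ \ge\ (1-\theta)M.$$

For each $v\in V$, choose a maximal family of pairwise disjoint cheap tests, and let $W$ collect the labels of all these families. Then $|W|\le bL\ell$, and by maximality *every cheap test uses a label of $W$*.

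The theory $G$ misses fewer than $n$ positives. So one of its rules, say $R$, covers a positive $p$ that has the property of lemma 7 for $(V,W)$. Being true in $p$, the literals of $R$ have the form $Q_{p\sigma j}$, or $\neg Q_{p'\sigma'j}$ with $p'\ne p$, or $\neg Z_e$. Apply that property to the views $\sigma$ in literals of the first kind and to the positives $p'$ in literals of the second kind. Let $v$ be the resulting block, and consider its test

$$J=\{(\sigma_v,j):Q_{p\sigma j}\text{ is a literal of }R\}.$$

The negatives of $N_v$ that pass $J$ satisfy all literals of the first kind. They satisfy those of the second kind because $v\notin T_{p'}$. Literals of the third kind exclude at most $\ell$ of them. Hence $J$ is cheap. By the choice of $v$ it uses no label of $W$, a contradiction. □

*Proof of theorem 5.* Suppose first that $t=\lfloor K/k\rfloor$, so that $K\le\ell$. The rules in the first part of lemma 9 can be written with one variable and no constant. Run the supposed algorithm on the sample, and accept if its output makes at most $\tau$ errors. By lemma 9, satisfiable formulas are accepted with probability at least $2/3-o(1)$, and far ones with probability $o(1)$. The total time is $2^{O(\nu^{13/15})}$, which contradicts rETH.

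In the remaining case, the language is constant-free and $t=\lfloor X/x\rfloor$. Build the sample with $1$ in place of $k$, so that $\ell=t$. Replace each atom $Q$, including the atoms $Z_e$, by a fact $Q(c_{Q,1},\dots,c_{Q,x})$ on $x$ constants private to $Q$. Add a spare constant that occurs in no fact. The $xk$-rule $Q(y_1,\dots,y_x)$ covers the same examples as the old atom $Q$, so the first part of lemma 9 carries over.

For the second part, let an $XK$-rule $R$ cover a positive $p$ under a substitution $\psi$. Since $X<(t+1)x$, the unnegated literals of $R$ are mapped to a set $D$ of at most $t$ facts of $p$. Modify $\psi$ by sending to the spare constant every variable whose image does not occur in $D$. The unnegated literals are unaffected. A negated atom that now contains the spare constant is false in every example. Any other negated atom is unchanged and uses only constants of $D$. It is not in $D$, because it is false in $p$, and since constants are private it too is false in every example.

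Thus $R$ covers every example that contains $D$. For any $G\in\mathcal H_{XK}$, take one such conjunction $D$ for each positive that $G$ covers. This gives a theory for the old sample with at most $t$ literals per rule and at most $\mathrm{err}(G)$ errors. So the second part of lemma 9 carries over as well.

The error of the algorithm's output can be computed by enumerating substitutions, in time $2^{O(X\nu^{13/15})}\le2^{O(\nu^{11/12})}$. This again contradicts rETH. □

**Corollary 10.** *Assume rETH, and consider polynomial-time learners.*

1. *For fixed $t\ge2$, the least $a$ such that $\mathrm{opt}^a$ errors can be guaranteed is $t/(t-1)$.*
2. *For fixed $c>1$, a guarantee of $c\cdot\mathrm{opt}$ errors is possible with $t=\lceil\log_cm\rceil$. It is impossible with $t\le(1-\varepsilon)\log_cm$, for any fixed $\varepsilon>0$.*
3. *A guarantee of $\mathrm{opt}$ errors is possible with $t>(m+1)\ln m$. It is impossible with $t\le m^\gamma$, for some $\gamma>0$.*

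*Proof.* The positive statements follow from theorem 3. For the third, note that $m^{1/t}<1+1/m$ and that errors are integers. The negative statements in parts 2 and 3 are cases of theorem 5.

For part 1, let $0<a<t/(t-1)$, and choose $\varepsilon$ with $a(1-(1-\varepsilon)/t)<1$. Satisfiable formulas then give $\mathrm{opt}^a=o(m)$, whereas $\tau\ge m/6$. So the same reduction applies. □

## 5 COMPARISON WITH GREEDY COVERING

One might hope to obtain these gains simply by running the greedy procedure LEARN of [14] in the wide window. That procedure searches all rules of its window, but accepts a rule only if it covers more of the remaining positives than of the remaining negatives. The superimposed codes of Kautz and Singleton [11] prevent it from starting.

**Proposition 11.** *For every window $[X,K]$, there are arbitrarily large samples on which a theory in $\mathcal H_{11}$ makes at most $4K^2\log_2^2m$ errors, while* LEARN *makes at least $m/3$ errors in every window up to $[X,K]$.*

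*Proof.* Let $d\ge3$, take a prime $\pi$ with $Kd<\pi\le2Kd$, and put $h=\pi^d$. Use one constant. For each of the $h$ polynomials $g$ of degree less than $d$ over $\mathbb F_\pi$, create an atom $Q_g$ and a positive $\{Q_g\}$. For each point $(u,v)\in\mathbb F_\pi^2$, create a negative containing the atoms $Q_g$ with $g(u)=v$. Create $h+K$ further negatives containing no $Q_g$. Give every negative a private atom. Then $m\le3h$, and the disjunction of all $Q_g$ makes $\pi^2\le4K^2\log_2^2m$ errors.

Consider a rule with at most $K$ literals that covers $\{Q_g\}$. If it contains $Q_g$, it covers exactly one positive. Each negated literal excludes fewer than $d$ of the $\pi$ points on the graph of $g$, so the rule also covers a negative. If it does not contain $Q_g$, all its literals are negated, and it covers at least $h$ of the further negatives. In both cases it covers at least as many negatives as positives. Hence LEARN returns the empty theory, which makes $h$ errors. □

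On these samples, WIDEN with narrow window $[1,1]$ makes $O(K^4\log^4m)$ errors using only two literals per rule. The table below collects the guarantees, with $r$ denoting the number of $xk$-rules.

| Method | Output window | Errors | Time |
|---|---|---|---|
| LEARN [14] | any fixed window | can be $m/3$ when $\mathrm{opt}=O(\log^2m)$ | polynomial |
| Red-blue set cover [5] | $[x,k]$ | $\tilde O(r^{1/3})\cdot\mathrm{opt}$ | polynomial |
| WIDEN | $[2x,2k]$ | $\min(\sqrt m,\mathrm{opt})\cdot\mathrm{opt}$ | polynomial |
| WIDEN | $[tx,tk]$ | $m^{1/t}\cdot\mathrm{opt}$ | polynomial |
| Theorem 4 | $[2x,2k]$ | $\mathrm{opt}$ | $(\mathrm{opt}+1)^{\mathrm{opt}}\times$ polynomial |

## 6 CONCLUSION

Windows are normally enlarged in order to gain expressive power. Enlarging them also makes the optimum of a smaller window easier to compete with, and we have determined the rate. Under rETH, the optimal exponent of the polynomial-time ratio, as a function of the sample size, is exactly the reciprocal of the widening factor.

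Like robust induction itself, these results concern empirical error. A wider window has greater capacity, and WIDEN may return one rule per positive, so model selection is still needed to control overfitting. We have not evaluated the algorithm experimentally.

Two questions remain open. The hard samples of theorem 5 have vocabularies superpolynomial in $m$, and we do not know the best ratio as a joint function of $m$, $r$ and $t$. Corollary 10 also shows that matching the narrow optimum in polynomial time takes a widening factor $m^{\Theta(1)}$, but it does not determine the exponent.
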